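# Exact Conditions for Prescribed Performance Consensus in First-Order Leader-follower Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator agents on a connected undirected graph. Only the leaders receive inputs, and the relative position on every edge must stay within time-varying bounds of nonvanishing width. We prove that the distributed prescribed performance law of Chen and Dimarogonas keeps these bounds, from every initial time and every admissible initial state, if and only if a curvature inequality holds for each pair of followers. Consensus is then exponential for all positive gains. The graph may have cycles, and the bounds may be asymmetric and differ between edges. If the inequality fails, so does every controller in which a leader's input can become unbounded only near its own constraints. For a common exponential performance function, we also characterize the largest decay rate attainable with unrestricted inputs and show that computing it is NP-hard. On trees with identical symmetric exponential bounds, we give closed formulas for the exact rates under fixed gains, tuned gains and unrestricted inputs.

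## I. INTRODUCTION

Under the first order consensus protocol [15], each agent moves towards its neighbours and a connected network converges to a common value. In a leader-follower network, the *leaders* have an additional input, while the *followers* run the protocol unchanged. Controllability of such networks was studied in [17], [18].

Prescribed performance control (PPC) [2] and funnel control [8] keep an error within given time-varying bounds by using a gain that grows near the boundary. Edge-wise versions for networks in which every agent is controlled appear in [9], [11].

Chen and Dimarogonas [4] applied PPC to the leaders only. Their main theorem guarantees consensus within exponential bounds on a tree, provided that a matrix inequality holds with a parameter no smaller than the decay rates. They treated formations and second order agents in [6], and graphs with cycles in [5]. The closest work to ours is their paper [7]. For symmetric bounds and tunable gains, it gives conditions, stated there as necessary and sufficient, based on paths between followers, a subgraph ending at followers and a decomposition into cycles. These are conditions on the leader-follower graph alone. Section IV shows that, on a fixed graph, feasibility also depends on the widths of the bounds and on their decay rate. We take from [7] the ideas of monitoring paths between followers and of testing initial states near the boundary.

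Here we decide feasibility for given bounds, when all admissible initial states must be served. The contributions are as follows.

i) On any connected graph, and for edge-dependent bounds, we give a necessary and sufficient condition for the law of [4] to succeed from every initial time. No controller in a broad class, called regular below, does better (Theorem 1). This contains the main theorem of [4], whose hypothesis turns out to hold only if there is at most one follower or all followers are leaves of one leader (Proposition 1).

ii) For a common exponential performance function, we find the exact decay rate attainable with unrestricted, possibly centralized, inputs (Theorem 2). It is NP-hard to compute (Proposition 2), whereas the rate of the PPC law with fixed gains is given by linear programs.

iii) On trees with identical symmetric exponential bounds, one formula gives both rates, as well as the exact rate for gains tuned to the initial state (Theorem 3).

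Our condition is expressed through Ollivier's curvature [16], in the Laplacian form due to Münch and Wojciechowski [14]. They showed that a curvature bound on all pairs of vertices is equivalent to Lipschitz contraction of the uncontrolled protocol. We show that the PPC law removes exactly the conditions on pairs containing a leader.

Section II fixes the setting, Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ vertices and $m$ edges. We write $\mathcal N_i$ for the neighbours of $i$, $\mathbb A$ for the adjacency matrix, $D$ for an incidence matrix and $L=DD^T$ for the Laplacian. For $x\in\mathbb R^n$ and any two vertices, put
$$x_{ij}=x_i-x_j,\qquad H_{ij}(x)=(Lx)_i-(Lx)_j .$$

Each edge gives two *arcs*, $(i,j)$ and $(j,i)$. Given positive arc lengths $b_{ij}$, let $d(i,j)$ be the length of a shortest path from $i$ to $j$, and let
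$$K=\{x:\ x_{ij}\le b_{ij}\text{ on every arc}\}.$$
We call $b_{ij}-x_{ij}$ the *slack* of the arc. Every $x\in K$ satisfies $x_{ij}\le d(i,j)$ for all $i,j$. The set $K$ is convex and is compact modulo constant vectors. It is closed under adding constants and under componentwise maxima, and it contains $-d(i,\cdot)$ for each $i$.

### B. System Description

The vertices are split into a set $\mathcal V_F$ of $n_f$ followers and a nonempty set $\mathcal V_L$ of leaders. The subscripts $F$ and $L$ denote the corresponding blocks of vectors and matrices. The states $x_i\in\mathbb R$ obey
$$\dot x_F=-(Lx)_F,\qquad \dot x_L=-(Lx)_L+u. \tag{1}$$
Whatever the input,
$$\dot x_{ij}=-H_{ij}(x),\qquad i,j\in\mathcal V_F. \tag{2}$$

### C. Prescribed Performance Control

Each edge has a performance function $\rho_{ij}=\rho_{ji}\in C^1[0,\infty)$, which is bounded and has a positive infimum, and two constants $w_{ij},w_{ji}>0$. With $b_{ij}(t)=w_{ij}\rho_{ij}(t)$, the requirement is
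$$-b_{ji}(t)<x_{ij}(t)<b_{ij}(t)\quad\text{on every edge}. \tag{3}$$
Let $\Omega(t)$ be the set of states satisfying (3). Let $K(t)$ and $d_t$ be the set and the distance defined by the lengths $b_{ij}(t)$.

In [4], $(w_{ij},w_{ji})$ is $(1,M_{ij})$ or $(M_{ij},1)$, according to the sign of the initial error. Here these constants are fixed data, and either choice is allowed. The functions used in [4] have, with edge-dependent parameters, the form
$$\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty,\qquad \rho_0>\rho_\infty>0,\quad l>0. \tag{4}$$

Put $\hat x_{ij}=x_{ij}/\rho_{ij}$ and $\alpha_{ij}=-\dot\rho_{ij}/\rho_{ij}$. A *transformation* is a $C^2$ bijection $T_{ij}:(-w_{ji},w_{ij})\to\mathbb R$ with $T_{ij}'>0$, $T_{ij}(0)=0$ and $T_{ji}(-s)=-T_{ij}(s)$. An example is $T_{ij}(s)=\ln\frac{1+s/w_{ji}}{1-s/w_{ij}}$.

### D. Problem Statement

An *initial pair* is $(t_0,x_0)$ with $t_0\ge0$ and $x_0\in\Omega(t_0)$. A trajectory starting there is *successful* if it exists and lies in $\Omega(t)$ for all $t\ge t_0$, and all $x_{ij}(t)$ tend to zero.

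**Problem 1.** Determine the graphs, leader sets and bounds for which the leaders can produce a successful trajectory from every admissible initial state.

## III. MAIN RESULTS

For gains $g_{ij}=g_{ji}>0$, the distributed law of [4] is
$$u_i=-\sum_{j\in\mathcal N_i}\mu_{ij}\quad(i\in\mathcal V_L),\qquad \mu_{ij}=\frac{g_{ij}}{\rho_{ij}}\,T_{ij}'(\hat x_{ij})\,T_{ij}(\hat x_{ij}). \tag{5}$$
We define $\mu_{ij}$ by this formula on every arc. It has the sign of $x_{ij}$, and $\mu_{ji}=-\mu_{ij}$. We compare (5) with the following class of controllers.

**Definition 1.** A *strategy* assigns a locally integrable input to each initial pair. It is *regular* if, for every leader $k$ and all $t_1,\delta>0$, there is a constant, independent of the initial pair, that bounds $|u_k(t)|$ whenever $t\le t_1$ and all arcs incident to $k$ have slack at least $\delta$.

A regular strategy may use memory and global information. The bound in Definition 1 holds for uniformly bounded inputs. It also holds for any feedback, such as (5), in which $u_k$ is a continuous function of $(t,(\hat x_{kh})_{h\in\mathcal N_k})$ on $[0,\infty)\times\prod_h(-w_{hk},w_{kh})$.

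For $i\ne j$, define
$$c_t(i,j)=\min\{H_{ij}(y):\ y\in K(t),\ y_{ij}=d_t(i,j)\}. \tag{6}$$
This linear program is feasible, since $y=-d_t(i,\cdot)$ is allowed. By (2), it gives the smallest speed at which two followers approach each other when they are as far apart as the bounds permit. As a minimum of finitely many $C^1$ functions of time, $d_t(i,j)$ is locally Lipschitz and has a right derivative $\partial_t^+d_t(i,j)$ everywhere.

**Theorem 1.** *For system (1) on a connected graph with bounds (3), the following are equivalent.*

*(a) For all $t\ge0$ and all distinct followers $i,j$,*
$$\partial_t^+d_t(i,j)+c_t(i,j)\ge0. \tag{7}$$

*(b) For all positive gains, all transformations and every initial pair, the law (5) gives a successful trajectory, with bounded input and exponential convergence to consensus.*

*(c) Some regular strategy keeps $x(t)\in\Omega(t)$ for all $t\ge t_0$, from every initial pair.*

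*Proof.* Under (5), each initial pair has a unique maximal solution in $\{(t,x):x\in\Omega(t)\}$. It satisfies
$$\dot x_k=\sum_{h\in\mathcal N_k}a_{kh}(t)(x_h-x_k),\qquad a_{kh}\ge1, \tag{8}$$
where $a_{kh}=1+\mu_{kh}/x_{kh}$ if $k$ is a leader and $x_{kh}\neq0$, and $a_{kh}=1$ otherwise. Hence $\max_kx_k$ is nonincreasing and $\min_kx_k$ is nondecreasing. Write $s_{ij}=d_t(i,j)-x_{ij}$, which is positive in $\Omega(t)$ for $i\ne j$. Steps 1–3 do not use (a).

*Step 1: for $x\in K(t)$ and $i\neq j$,*
$$H_{ij}(x)\ge c_t(i,j)-2n\,s_{ij}. \tag{9}$$

Put $s=s_{ij}$ and $y_k=\max\{x_k,\ x_i+s-d_t(i,k)\}$. Then $y\in K(t)$, $y_i=x_i+s$ and $y_j=x_j$, so $y$ is feasible in (6). Since $x_i-d_t(i,k)\le x_k$, all entries of $y-x$ lie in $[0,s]$. Thus $H_{ij}(y-x)\le2ns$, which gives (9).

*Step 2: if a maximal solution is defined on $[t_0,t_1)$ with $t_1<\infty$, then $\inf_t s_{ij}(t)=0$ for some distinct followers $i,j$.*

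Suppose instead that $s_{ij}\ge\delta>0$ on $[t_0,t_1)$ for all such pairs. At a fixed time, regard $\mu_{kh}$ as a flow on the arcs with $x_{kh}>0$. This flow is acyclic, and its net outflow at a leader $k$ is $-u_k$. By flow decomposition [1], it is a sum of path flows, each running from a vertex of positive net outflow to one of negative net outflow. In particular, the paths with a leader as an endpoint carry at most $\|u\|_1$ in total.

Along a path from a follower $i$ to a follower $j$, the slacks add up to at least $s_{ij}\ge\delta$. Such a path therefore uses an arc with $0<x_{kh}\le b_{kh}-\delta/n$. On these arcs $\hat x_{kh}$ lies in a fixed compact subset of the domain of $T_{kh}$, so $\mu_{kh}\le C_1$ for a constant $C_1$. The paths between followers thus carry at most $mC_1$ in total. Consequently, on every edge,
$$|\mu_{kh}|\le\|u\|_1+mC_1 .$$

Let $V=\frac12\sum_{\{k,h\}\in\mathcal E}g_{kh}T_{kh}(\hat x_{kh})^2$. By (1) and (5),
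$$\dot V=\sum_{\{k,h\}\in\mathcal E}\mu_{kh}\,(\dot x_{kh}+\alpha_{kh}x_{kh})
=\sum_{\{k,h\}\in\mathcal E}\mu_{kh}\,\big(\alpha_{kh}x_{kh}-H_{kh}(x)\big)-\|u\|_2^2 .$$
The factors $\alpha_{kh}x_{kh}-H_{kh}(x)$ are bounded on $[t_0,t_1)$. Hence $\dot V\le C_2(1+\|u\|_2)-\|u\|_2^2\le C_3$, and $V$ is bounded. Since $x$ is also bounded, the solution stays in a compact subset of its domain. This contradicts maximality.

*Step 3: a solution defined on $[t_0,\infty)$ reaches consensus exponentially, with bounded input.*

Let $\beta>0$ and $\bar\beta$ be the infimum and supremum of all $b_{kh}(t)$. If $|x_{kh}|\le\beta/2$, then $\hat x_{kh}\in[-w_{hk}/2,w_{kh}/2]$, and there $|T_{kh}'T_{kh}|$ is at most a constant times $|\hat x_{kh}|$. So there is $A\ge1$ such that $a_{kh}\le A$ whenever $|x_{kh}|\le\beta/2$.

Fix $t_1\ge t_0$. For $t\ge t_1$, put $y_k(t)=x_k(t)-\min_hx_h(t_1)\ge0$. If $y_k\le\beta/2$, then
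$$a_{kh}(y_h-y_k)\ge y_h-Ay_k .$$
Indeed, use $a_{kh}\ge1$ when $y_h\ge y_k$, and $a_{kh}\le A$ otherwise. It follows that $z_k=\min\{y_k,\beta/2\}$ satisfies, componentwise and almost everywhere,
$$\dot z\ge(\mathbb A-nAI)z .$$
On the set where $y_k\ge\beta/2$, this holds because $\dot z_k=0$ almost everywhere and the $k$th entry on the right is nonpositive.

The matrices $e^{t\mathbb A}$, $t\ge0$, are nonnegative, so $z(t_1+1)\ge e^{-nA}e^{\mathbb A}z(t_1)$. By connectedness, every entry of $e^{\mathbb A}$ is at least $1/n!$. Let $R=\max_kx_k-\min_kx_k\le n\bar\beta$. The largest entry of $z(t_1)$ is $\min\{R(t_1),\beta/2\}\ge R(t_1)\beta/(2n\bar\beta)$. Therefore
$$R(t_1+1)\le\Big(1-\frac{e^{-nA}\beta}{2n\bar\beta\,n!}\Big)R(t_1).$$
So $R$ decays exponentially. The input is continuous and tends to zero, hence is bounded.

*Step 4: (a) implies (b), and (b) implies (c).*

By (2), (7) and (9), $\dot s_{ij}\ge-2ns_{ij}$ almost everywhere, for all distinct followers. Hence $s_{ij}(t)\ge e^{-2n(t-t_0)}s_{ij}(t_0)$, and Steps 2 and 3 give (b). If (b) holds, then (5) is a regular strategy as required in (c).

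*Step 5: (c) implies (a).*

Suppose that (7) fails for $(i,j)$ at time $t_0$. Choose a path from $i$ to $j$ whose length $\ell(t)$ satisfies $\ell(t_0)=d_{t_0}(i,j)$ and $\dot\ell(t_0)=\partial_t^+d_{t_0}(i,j)$. There is $y\in K(t_0)$ with
$$y_{ij}=\ell(t_0),\qquad \dot\ell(t_0)+H_{ij}(y)<0 .$$

Let $\mathcal I$ be the set of vertices on shortest paths from $i$ to $j$ at time $t_0$. Call an arc *outer* if it has an endpoint outside $\mathcal I$. Shorten all outer arcs by an amount so small that the lengths stay positive and the distance from $i$ to $j$ is unchanged. If $d'$ is the new distance, then $y'=-d'(i,\cdot)$ lies in $K(t_0)$, satisfies $y'_{ij}=\ell(t_0)$, and has positive slack on every outer arc. After moving $y$ slightly towards $y'$, we may assume that $y$ has positive slack on these arcs too.

Choose $r,\delta,\eta>0$ such that, in the box $t_0\le t\le t_0+r$, $\|x-y\|_\infty\le r$, all outer arcs have slack at least $\delta$ and $\dot\ell(t)+H_{ij}(x)\le-\eta$. Run the strategy of (c) from $x(t_0)=(1-\epsilon)y\in\Omega(t_0)$.

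While the trajectory is in the box, the followers have speeds bounded independently of $\epsilon$. By regularity, so do the leaders outside $\mathcal I$. For $k\in\mathcal I$, the constraints give
$$x_i-d_t(i,k)\le x_k\le x_j+d_t(k,j), \tag{10}$$
and both sides equal $y_k$ at $(t_0,y)$. Hence $\|x(t)-y\|_\infty\le C(\epsilon+t-t_0)$ until the trajectory leaves the box, with $C$ independent of $\epsilon$.

For small $\epsilon$, the trajectory therefore stays in the box for at least the time $\tau=\min\{r,r/(2C)\}$. At time $t_0+\tau$ we get $\ell-x_{ij}\le\epsilon\ell(t_0)-\eta\tau$. This is negative for small $\epsilon$, which contradicts (3). ∎

**Remark 1.** For unit lengths, $c_t(i,j)/d_t(i,j)$ is the Ollivier curvature in the form of [14, Theorem 2.1]. Inequality (7) is a discrete analogue of the super Ricci flow inequality [12], imposed on the followers only. Neither $c_t$ nor $d_t$ depends on the leader set. The leader sets satisfying (b) are thus exactly the nonempty sets that meet every pair violating (7).

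On a tree, the edge differences are independent variables. Let $i'$ be the second vertex and $j'$ the penultimate vertex of the path from $i$ to $j$. In (6), the arcs of this path have zero slack and the other edges are free, so
$$c_t(i,j)=b_{ii'}+b_{j'j}-\sum_{k\in\mathcal N_i\setminus\{i'\}}b_{ki}-\sum_{k\in\mathcal N_j\setminus\{j'\}}b_{jk}. \tag{11}$$

The next statement recovers [4, Theorem 1] and delimits its scope.

**Proposition 1.** *Let $\mathcal G$ be a tree and let each $\rho_{ij}$ have the form (4) with rate $l_{ij}$. Assume, as in [4], that for some $\gamma\ge\max l_{ij}$,*
$$\Gamma=\begin{bmatrix}D_L^TD_L&N\\ N&\gamma D^TD\end{bmatrix}\succeq0,\qquad N=\tfrac12\big(D^TD-\gamma(I-D_L^TD_L)\big).$$
*Then (7) holds. Moreover, either $n_f\le1$, or $\gamma=1$ and all followers are leaves attached to the same leader.*

*Proof.* Let $i\ne j$ be followers. Choose $v$ with $Dv=e_i-e_j$, where $e_i,e_j$ are coordinate vectors. Then $D_Lv=0$, so the quadratic form of $\Gamma$ vanishes at $(v,0)$. Since $\Gamma\succeq0$, we get $Nv=0$, that is, $D^TDv=\gamma v$. Multiplying by $D$ gives
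$$L(e_i-e_j)=\gamma(e_i-e_j).$$
Thus $H_{ij}(x)=\gamma x_{ij}$ and $c_t(i,j)=\gamma d_t(i,j)$. Every arc satisfies $\dot b_{kh}>-\gamma b_{kh}$, and (7) follows.

The eigenvector equation also shows that each other vertex is adjacent to both of $i,j$ or to neither. The tree has a third vertex, since there is a leader. So $i$ and $j$ are leaves with a common neighbour, and $\gamma=1$. This holds for every pair of followers, which proves the claim. ∎

For the rest of this section, all edges share one performance function.

**Assumption 1.** All $\rho_{ij}$ equal one function $\rho$ of the form (4), the initial time is $0$, and $n_f\ge2$.

Let $K$, $d$ and $c$ now refer to the arc lengths $w_{ij}$, so that $K(t)=\rho(t)K$, $d_t=\rho(t)d$ and $c_t=\rho(t)c$. The function $\alpha=-\dot\rho/\rho$ decreases strictly from
$$\alpha_0=l\,(1-\rho_\infty/\rho_0).$$

**Corollary 1.** *Under Assumption 1, fix any gains and transformations. The law (5) is successful from every $x_0\in\Omega(0)$ if and only if*
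$$\alpha_0\le\kappa:=\min_{i\ne j\in\mathcal V_F}\frac{c(i,j)}{d(i,j)}.$$
*If $\alpha_0>\kappa$, every regular strategy fails for some $x_0\in\Omega(0)$.*

*Proof.* Condition (7) reads $\alpha(t)\le\kappa$. If it fails at some time, it fails at time $0$, and Step 5 applies with $t_0=0$. ∎

A strategy that is not regular may move a leader arbitrarily fast in response to a distant constraint. We now determine how much this can gain. Let
$$K_F=\{f\in\mathbb R^{\mathcal V_F}:\ f_{ij}\le d(i,j)\text{ for all followers } i,j\}.$$
An *extension* of $f$ is a vector $z\in K$ with $z_F=f$. Every $f\in K_F$ has one, by McShane's formula $z=\max_i(f_i-d(i,\cdot))$ [13]. A pair of distinct followers is *tight* for $f$ if $f_{ij}=d(i,j)$. For $f\in K_F$ with at least one tight pair, define
$$\Lambda(f)=\max_{z\text{ extending }f}\ \min_{(i,j)\text{ tight}}\frac{H_{ij}(z)}{d(i,j)},\qquad \lambda^\star=\inf_f\Lambda(f). \tag{12}$$
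By (6), $\lambda^\star\ge\kappa$. The proof below applies the classical vertex construction for invariant polytopes [3] to $K_F$, treating the leader positions as inputs.

**Theorem 2.** *Under Assumption 1, every $x_0\in\Omega(0)$ admits a locally integrable input with a successful trajectory if and only if $\alpha_0\le\lambda^\star$. For each $x_0$, the input can then be chosen bounded and piecewise continuous.*

*Proof. Necessity.* Suppose that $\Lambda(f)<\alpha_0$. By the minimax theorem, there is a probability vector $\pi$ on the tight pairs such that
$$J(z):=\sum\pi_{ij}H_{ij}(z)/d(i,j)\le\Lambda(f)$$
for every extension $z$ of $f$. By compactness, there are $r,\eta>0$ such that $J(z)\le\alpha_0-2\eta$ for all $z\in K$ with $\|z_F-f\|_\infty\le r$.

Start from $(1-\epsilon)\rho_0z^0$, where $z^0$ extends $f$, and suppose that (3) is kept. The follower speeds are then bounded independently of the input. So there is $\tau>0$, the same for all small $\epsilon$, such that $\|x_F/\rho-f\|_\infty\le r$ and $\alpha\ge\alpha_0-\eta$ on $[0,\tau]$. The function $S=\rho-\sum\pi_{ij}x_{ij}/d(i,j)$ must stay positive. However,
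$$S(0)=\epsilon\rho_0,\qquad \dot S=\rho\,\big(J(x/\rho)-\alpha\big)\le-\eta\rho_\infty\ \text{ on }[0,\tau].$$
This is a contradiction for small $\epsilon$.

*Sufficiency.* Modulo constants, $K_F$ is a polytope. Let $f^1,\dots,f^M$ represent its vertices, and let $z^r$ attain the maximum defining $\Lambda(f^r)$. The vector $v^r=\alpha_0f^r-(Lz^r)_F$ satisfies $v^r_{ij}\le0$ on all pairs tight for $f^r$. Hence there is $\delta>0$ with $f^r+\delta v^r\in K_F$ for all $r$. Writing these points as convex combinations of the vertices gives
$$v^r=\sum_sQ_{rs}f^s+\omega_r\mathbf 1,\qquad Q=(P-I)/\delta,$$
where $P$ is a stochastic matrix and the $\omega_r$ are scalars.

Choose $\theta\in(0,1)$ with $x_0\in\theta\rho_0K$. Write $(x_0)_F=\theta\rho_0\sum_r\pi_r(0)f^r+\chi(0)\mathbf 1$ with a probability row vector $\pi(0)$. Then $\pi(t)=\pi(0)e^{Qt}$ is also a probability vector. Set
$$\xi(t)=\theta\rho_0e^{-\alpha_0t}\sum_r\pi_r(t)z^r+\chi(t)\mathbf 1,\qquad \dot\chi=\theta\rho_0e^{-\alpha_0t}\sum_r\pi_r\omega_r .$$
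Differentiation gives $\dot\xi_F=-(L\xi)_F$. Also $\xi_F(0)=(x_0)_F$, and all $\xi_{ij}$ tend to zero. Since $\rho_0e^{-\alpha_0t}\le\rho(t)$, we have $\xi(t)\in\theta\rho(t)K$.

It remains to bring the leaders onto $\xi$. For small $\tau>0$, prescribe
$$x_L(t)=\xi_L(t)+\max\{0,1-t/\tau\}\,\big(x_0-\xi(0)\big)_L ,$$
which is realized by the bounded, piecewise continuous input $u=\dot x_L+(Lx)_L$. The error $e=x_F-\xi_F$ satisfies
$$\dot e=-L_{FF}e-L_{FL}(x_L-\xi_L),\qquad e(0)=0 .$$
The matrix $L_{FF}$ is positive definite, because the graph is connected and has a leader. The forcing is bounded independently of $\tau$ and vanishes after time $\tau$. Hence $\sup_t\|e(t)\|=O(\tau)$ and $e(t)\to0$.

On $[0,\tau]$, the state is within $O(\tau)$ of the segment from $x_0$ to $\xi(0)$, which lies in $\theta\rho_0K$. Afterwards it is within $O(\tau)$ of $\xi(t)$. All slacks are therefore at least $(1-\theta)\rho_\infty\min w_{ij}-O(\tau)$, and the trajectory is successful for small $\tau$. ∎

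The following observation helps to evaluate (12).

**Lemma 1.** *Let $f\in K_F$ have a tight pair. Suppose that every vector in a box $\prod_{i\in\mathcal V_F}[A_i^-,A_i^+]$ equals $(Lz)_F$ for some extension $z$ of $f$. If $A_i^+-A_j^-\ge\lambda d(i,j)$ for all tight pairs, then $\Lambda(f)\ge\lambda$.*

*Proof.* If $(i,j)$ and $(j,k)$ are tight, then so is $(i,k)$, and $d(i,k)=d(i,j)+d(j,k)$. Let $A_i$ be the largest of $A_i^-$ and the numbers $A_j^-+\lambda d(i,j)$ with $(i,j)$ tight. Then $A_i\in[A_i^-,A_i^+]$, and $A_i\ge A_j+\lambda d(i,j)$ on every tight pair. Take $z$ with $(Lz)_i=A_i$ for all followers $i$. ∎

We now specialize to trees. There we can also settle the case of gains that depend on the initial state, as used for chains in [4, Proposition 1].

**Definition 2.** For a follower $i$ of a tree, a *leader branch* at $i$ is a component of $\mathcal G-i$ that contains no follower. Let $p_i$ be the number of leader branches at $i$, and let $q_i=|\mathcal N_i|-p_i$.

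**Theorem 3.** *Let $\mathcal G$ be a tree, let all $w_{ij}=1$, let Assumption 1 hold, and fix the transformations. For $\sigma\in\{-1,0,1\}$, put*
$$\lambda_\sigma=\min_{i\ne j\in\mathcal V_F}\frac{4-q_i-q_j+\sigma(p_i+p_j)}{d(i,j)}. \tag{13}$$

*(i) The law (5) with any given gains is successful from every $x_0\in\Omega(0)$ if and only if $\alpha_0\le\lambda_{-1}$.*

*(ii) Every $x_0\in\Omega(0)$ admits gains for which (5) is successful if and only if $\alpha_0\le\lambda_0$.*

*(iii) Every $x_0\in\Omega(0)$ admits an input with a successful trajectory if and only if $\alpha_0\le\lambda_1$.*

*Proof.* By (11), $c(i,j)=4-|\mathcal N_i|-|\mathcal N_j|$, so (i) is Corollary 1.

For the other parts, we associate a *test vector* $z\in K$ with each pair of distinct followers $(i,j)$:

- It decreases by one along each edge of the path from $i$ to $j$.
- On each component of $\mathcal G-i$ that contains a follower but not $j$, it is $z_k=z_i+d(k,i)$.
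- On each component of $\mathcal G-j$ that contains a follower but not $i$, it is $z_k=z_j-d(j,k)$.
- Its difference across every other edge is zero.

Then $H_{ij}(z)=4-q_i-q_j$. Every neighbour of $i$ or $j$ outside their leader branches lies on the path joining a tight pair of $z_F$. We call these neighbours *pinned*, since (10) applies to each of them with that pair.

*Part (iii).* By Theorem 2, it suffices to prove $\lambda^\star=\lambda_1$. Any extension of $z_F$ agrees with $z$ at the pinned neighbours, and each leader branch at $i$ or $j$ changes $H_{ij}$ by at most one. Hence $\lambda^\star\le\lambda_1$.

Conversely, take any $f\in K_F$ with a tight pair and any extension $y$. Let $Y_i$ be the sum of $y_{ik}$ over the $q_i$ neighbours outside the leader branches at $i$. Leader branches are pairwise disjoint. By translating each one rigidly, we can give $(Ly)_i$ any value in $[Y_i-p_i,Y_i+p_i]$, independently for all followers. If $(i,j)$ is tight, $y$ decreases by one along each edge of their path, so $Y_i\ge2-q_i$ and $Y_j\le q_j-2$. Lemma 1 gives $\Lambda(f)\ge\lambda_1$.

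*Part (ii), necessity.* Let $\alpha_0>\lambda_0$, let $(i,j)$ attain $\lambda_0$, and start from $(1-\epsilon)\rho_0z$ with its test vector $z$. Suppose that some gains keep (3). The followers stay within $O(\epsilon+t)$ of their values in $\rho_0z$, and by (10) so do the pinned neighbours.

A leader branch at $i$ starts at the constant value $x_i(0)$. By (8), its maximum cannot increase while it exceeds $x_i$, and its minimum cannot decrease while it is below $x_i$. Its states therefore remain in the range of $x_i$ over $[0,t]$. The same holds at $j$. With constants independent of the gains, we obtain
$$\dot s_{ij}=\rho_0(\lambda_0-\alpha_0)\,d(i,j)+O(\epsilon+t),\qquad s_{ij}(0)=\epsilon\rho_0\,d(i,j).$$
For small $\epsilon$, $s_{ij}$ becomes negative, which is a contradiction.

*Part (ii), sufficiency.* Let $\alpha_0\le\lambda_0$ and fix $x_0$. Give gain $g$ to all edges with an endpoint in a leader branch, and gain $1$ to the other edges. All estimates below are on the maximal interval of existence.

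Consider one leader branch $\mathcal B$. On the edges meeting it, let $\nu=\mu/g$ and $W=\frac12\sum T_{kh}(\hat x_{kh})^2$. The computation of Step 2 gives
$$\dot W\le C\|\nu\|-g\sum_{k\in\mathcal B}\Big(\sum_{h\in\mathcal N_k}\nu_{kh}\Big)^2\le C\|\nu\|-C'g\|\nu\|^2,$$
with $C,C'>0$ independent of $g$ and $t$. The second inequality holds because a flow on a rooted tree is determined by its net outflows at the vertices other than the root.

Fix $\epsilon\in(0,1)$. Where $\epsilon\le W\le W(0)+1$, the normalized errors lie in a compact set not containing zero, so $\|\nu\|$ has a positive lower bound independent of $g$ and $t$. For large $g$ we thus have $\dot W\le-(W(0)+1)/\epsilon$ there. It follows that $W(t)\le\epsilon$ for $t\ge\epsilon$.

Let $E(t)$ be the sum of $|x_{ik}|$ over the edges that attach leader branches to followers. Then $E\le n\rho_0$ always, and the bound on $W$ makes $E$ uniformly small for $t\ge\epsilon$. By taking $\epsilon$ small and then $g$ large, we can ensure that
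$$\int_0^tE\le\tfrac12e^{-2n}\min_{i\ne j\in\mathcal V_F} s_{ij}(0)\quad(t\le1),\qquad E(t)\le\rho_\infty\big(\alpha_0-\alpha(1)\big)\quad(t\ge1).$$

Apply (9) and (11) to the tree with all leader branches deleted, in which follower $i$ has degree $q_i$. Together with (2), this gives, for distinct followers,
$$\dot s_{ij}\ge-2ns_{ij}+\rho\,(\lambda_0-\alpha)\,d(i,j)-E .$$
Hence $s_{ij}\ge\frac12e^{-2n}s_{ij}(0)$ for $t\le1$, and $\dot s_{ij}\ge-2ns_{ij}$ for $t\ge1$. Steps 2 and 3 show that the trajectory is successful. ∎

On general graphs, $\kappa$ is obtained from $n_f(n_f-1)$ linear programs. The rate $\lambda^\star$ is harder to evaluate.

**Proposition 2.** *Computing $\lambda^\star$ is NP-hard, even when all $w_{ij}=1$.*

*Proof.* Let $\mathcal H$ be a graph with vertex set $U$ and at least one edge. Computing its vertex cover number $\mathrm{vc}$ is NP-hard [10]. We construct in polynomial time a network with $\lambda^\star=\lambda:=2+2\,\mathrm{vc}$.

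The followers are $1$, $2$ and two vertices $v,v'$ for each $v\in U$. Join $1$ to $2$, and join each $v'$ to $v$ and to $2$. For every edge $uv$ of $\mathcal H$, add two *edge leaders*, each adjacent to $1$, $u$ and $v$. Attach $|U|$ leader leaves to $1$. Let $n_0$ be the number of vertices so far, and attach $6n_0$ leader leaves to each $v$ and each $v'$. Then $\lambda\le n_0$, and any two followers are at distance at most $4$.

*Upper bound.* Let $S$ be a minimum vertex cover. Put $f_1=1$ and $f_2=0$. Put $(f_v,f_{v'})=(2,1)$ for $v\in S$, and $(0,-1)$ otherwise. Placing the edge leaders at the value $1$, and each leaf at the value of its neighbour, shows that $f\in K_F$. The pair $(1,2)$ is tight. In any extension $z$, each edge leader has a neighbour of value $2$, so its own value is at least $1$. Hence
$$H_{12}(z)\le2+|U|+\sum_vf_{v'}=2+2|S|=\lambda .$$

*Lower bound.* Let $f\in K_F$ have a tight pair. Since $\Lambda(-f)=\Lambda(f)$, we may assume that $(2,1)$ is not tight. Place both edge leaders of $uv$ at $\max\{f_1,f_u,f_v\}-1$. This is admissible, because these three values differ by at most $2$. Varying the leader leaves gives a box as in Lemma 1. Any tight pair containing some $v$ or $v'$ satisfies
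$$A_i^+-A_j^-\ge6n_0-2n_0\ge\lambda\, d(i,j).$$

The only other possible tight pair is $(1,2)$. If it is tight, normalize $f_1=1$, $f_2=0$, and put $y_v=\max\{f_v-1,0\}\in[0,1]$. Since $f_{v'}\ge\max\{f_v-1,-1\}\ge2y_v-1$,
$$\begin{aligned}A_1^+-A_2^-&=2+|U|+\sum_vf_{v'}+2\sum_{uv}\big(1-\max\{y_u,y_v\}\big)\\&\ge2+2\Big[\sum_vy_v+\sum_{uv}\big(1-\max\{y_u,y_v\}\big)\Big].\end{aligned}$$
Let $S_\theta=\{v:y_v>\theta\}$. The bracket is the integral over $\theta\in[0,1]$ of $|S_\theta|$ plus the number of edges not covered by $S_\theta$. This integrand is at least $\mathrm{vc}$, since adding one endpoint of each uncovered edge gives a cover. Lemma 1 yields $\Lambda(f)\ge\lambda$. ∎

## IV. EXAMPLES

The values below are exact. Assumption 1 holds, and $w_{ij}=1$ unless stated otherwise.

*Followers at the leaves.* Let all followers of a tree be leaves, and let $\Delta$ be the largest distance between two of them. Then $p_i=0$ and $q_i=1$, so all three rates in (13) equal $2/\Delta$. The distributed law (5), with any gains, thus attains the best rate possible with any input. By Proposition 1, the theorem of [4] applies to none of these trees with $\Delta>2$.

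*Chains.* Let the followers be the first $n_f<n$ vertices of a chain. Formula (13) gives the following largest values of $\alpha_0$. A zero means that no bound of the form (4) can be kept from all initial states.

| $n_f$ | fixed gains | tuned gains | unrestricted inputs |
|---|---|---|---|
| $2$ | $1$ | $2$ | $3$ |
| $3$ | $0$ | $1$ | $1$ |
| $\ge4$ | $0$ | $0$ | $0$ |

The constants $2$ and $1$ in [4, Proposition 1] are therefore the exact thresholds on $\alpha_0$ for tuned gains. Neither can be reached with gains that are independent of the initial state.

*Unequal widths.* The limit of three followers depends on the widths being equal. Give both arcs between $k$ and $k+1$ the width $w_k=\sin(\pi k/n)$, so that $w_0=w_n=0$. For $i<j$, (11) gives
$$c(i,j)=c(j,i)=\sum_{k=i}^{j-1}(2w_k-w_{k-1}-w_{k+1})=\big(2-2\cos(\pi/n)\big)\,d(i,j).$$
Hence $\kappa=2-2\cos(\pi/n)>0$ for every choice of two or more followers.

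*Cycles.* Consider a cycle with $n$ vertices and exactly two followers, at distance $r\le n/2$. In (6), the two ends of a shortest path contribute $2$ to $H_{ij}$. The other path has $n-r$ edges and total drop $r$, so the least total drop on its two end edges is $\max\{-2,\,2r+2-n\}$. Therefore
$$\kappa=\frac{\max\{0,\ 4+2r-n\}}{r}.$$
Fixed gains can enforce some bound of the form (4) from all initial states exactly when the two paths differ in length by at most three.

## V. CONCLUSIONS

For first order agents on a connected undirected graph, the leader-only PPC law succeeds from every initial pair exactly when (7) holds between the followers, and no regular strategy does better. For a common exponential performance function, we have also characterized the best rate under unrestricted inputs. It is NP-hard to compute in general and is explicit on trees with identical symmetric bounds.

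Two questions remain open. The exact rate for tuned gains has been found only on trees with identical symmetric bounds. The inputs constructed in Theorem 2 use the whole initial state, and we do not know how much communication is needed to attain $\lambda^\star$.
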